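# Worst-Case Ratios of Greedy and Swap Selection of Noise-Corrupted Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the greedy and swap algorithms for selecting $k$ noise-corrupted leaders can be from optimal, as measured by the ratio of the total steady-state variance $H$ to its minimum. For unweighted graphs with $n$ nodes, $k\ge2$, and a common leader gain $\kappa\le n/k$, we show that the worst-case ratio of the greedy algorithm is $\Theta(1+\sqrt{\kappa n/k})$. For the swap algorithm, started from an arbitrary set, we construct trees with three leaders on which the ratio approaches $7/2$. We also prove, for arbitrary gains, that its output $S$ satisfies $H(S)\le\frac72H(O)+\frac72H(S\cup O)$ for every set $O$ of $k$ leaders. The coefficient of $H(O)$ is the best possible, and the worst-case ratio of the swap algorithm lies between $7/2$ and $7$.

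## I. Introduction

In a leader-follower consensus network, a few agents have access to a reference state, and the others track it through their neighbors. When the agents are driven by noise, the accuracy of this tracking depends on where the leaders are placed. A standard objective is the total steady-state variance $H$, also called the network coherence [1]–[3].

Lin et al. [2] proposed two heuristics for the case in which the leaders are also noisy. The *greedy* algorithm adds leaders one at a time, and the *swap* algorithm exchanges leaders with followers. Mackin and Patterson [4] proved that $H$ is supermodular. Using [5], they deduced that the outputs $S_g$ and $S_s$ of the two algorithms satisfy
$$H(S_g)\le\Big(1-\frac1e\Big)\hat H+\frac Be,\qquad H(S_s)\le\frac{k\hat H+(k-1)B}{2k-1},$$
where $\hat H$ is the optimum and $B$ is twice the variance obtained with the worst single leader. They left the tightness of these bounds open. Since $B$ can be much larger than $\hat H$, it is natural to ask whether $B$ can be removed, and what the coefficient of $\hat H$ must then be.

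Other analyses of greedy selection also bound the decrease of the variance rather than its ratio to the optimum [3], [6], [7]. Yalamanchili and Bhaskara [8] identify a version of the problem with noise-free leaders with column subset selection, where constant ratios are available if the budget may be exceeded. More is known when effective resistance is replaced by shortest-path distance, which gives the $k$-median problem. There, single swaps have worst-case ratio exactly $5$ [9], and Schulz et al. [10] recently showed that the greedy ratio is unbounded on unweighted graphs. Unbounded ratios have also been found for greedy edge addition [11]. These results do not carry over to $H$, in which every node is served by all of the leaders in parallel.

In this note, we show that the two algorithms behave very differently. For the greedy algorithm, $B$ cannot be removed at constant cost. On unweighted graphs with a common gain $\kappa\le n/k$ and $k\ge2$, we give an example with ratio of order $1+\sqrt{\kappa n/k}$, and we prove that no example is worse. For the swap algorithm, $B$ can be removed for arbitrary gains, but the coefficient of $\hat H$ must then be at least $7/2$. We prove an inequality that attains this coefficient up to a remainder term, and that gives a ratio of at most $7$. To our knowledge, none of these bounds has appeared before. The swap example follows the tight example of [9] in pairing a region that has too many leaders with one that has too few.

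Section II gives the model and background. Section III treats the greedy algorithm. Section IV proves the bound for the swap algorithm, and Section V gives the example. Section VI concludes.

## II. Preliminaries

### A. System Model

Let $G=(V,E)$ be a connected, simple, unweighted graph with $n$ nodes and Laplacian $L$. Each node $i$ has a gain $\kappa_i>0$. For a nonempty leader set $S$, the dynamics are $\dot x=-Q_Sx+w$, where $w$ is unit white noise and $Q_S=L+\sum_{i\in S}\kappa_ie_ie_i^T$. The total steady-state variance is $H(S)=\frac12\operatorname{tr}(Q_S^{-1})$ [2]. We write
$$R_S(v)=(Q_S^{-1})_{vv},\qquad T(S)=2H(S),\qquad T_j=\min_{1\le|S|\le j}T(S),$$
so that $\hat H=T_k/2$.

The greedy algorithm starts from the empty set and, $k$ times, adds a node that minimizes the resulting $T$. Ties are broken arbitrarily. The swap algorithm starts from any $k$ nodes and exchanges a leader with a follower as long as this decreases $T$. Its possible outputs are the *swap-optimal* sets, which no exchange improves.

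### B. Background

The function $T$ is non-increasing and supermodular [4, Proposition 1 and Theorem 2]. That is, for $\emptyset\ne A\subseteq A'$ and $i\notin A'$,
$$T(A)-T(A+i)\ge T(A')-T(A'+i)\ge0.\tag{1}$$

We also use standard facts about connected electrical networks [12], [13]. For a nonempty node set $A$, let $\mathcal G_A$ be the inverse of the Laplacian with the rows and columns of $A$ deleted, extended by zeros. Then $r_A(v)=\mathcal G_A(v,v)$ is the effective resistance from $v$ to $A$. Let $p^A_a(v)$ be the probability that the random walk from $v$ first meets $A$ at $a$. Let $\omega^A_{ab}$ be the conductances of the Kron reduction (Schur complement) onto $A$. The degree $d^A_a=\sum_{b\neq a}\omega^A_{ab}$ is the Dirichlet energy of $p_a^A$.

- **(F1)** $1/r_A(v)$ is the least energy of a function that is $1$ at $v$ and $0$ on $A$. The function $r_A$ changes by at most $1$ across a unit edge.
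- **(F2)** $\mathcal G_A(a,v)/r_A(v)$ is the probability that the walk from $a$ meets $v$ before $A$. Hence $0\le\mathcal G_A(a,v)\le r_A(v)$ and $\mathcal G_A(a,b)\,r_A(v)\ge\mathcal G_A(a,v)\,\mathcal G_A(v,b)$.
- **(F3)** If $A\subseteq A'$, then $\mathcal G_A(v,w)=\mathcal G_{A'}(v,w)+\sum_{a\in A'\setminus A}p_a^{A'}(v)\,\mathcal G_A(a,w)$. If $A'=A+a$, the last term equals both $\mathcal G_A(v,a)\mathcal G_A(a,w)/r_A(a)$ and $p^{A'}_a(v)p^{A'}_a(w)/d_a^{A'}$.
- **(F4)** For $v\notin A$, $\omega^A_{ab}\ge p^A_a(v)p^A_b(v)/r_A(v)$. This follows by reducing onto $A+v$ and then eliminating $v$.

Attach to each node $i$ a pendant *terminal* by an edge of conductance $\kappa_i$. Then $R_S(v)$ is the resistance from $v$ to the terminals of $S$. For a common gain $\kappa$, with $r_S$ computed in $G$, Rayleigh's and Thomson's principles give
$$r_S(v)\le R_S(v)\le r_S(v)+1/\kappa.\tag{2}$$

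## III. The Greedy Algorithm

In this section, all gains equal $\kappa$, and $C$ denotes absolute constants, which we do not optimize.

**Theorem 1.** *Let $2\le k\le n$, $0<\kappa\le n/k$, and $\Lambda=\sqrt{\kappa n/k}$.*

1. *There is a graph with $n$ nodes on which every run of the greedy algorithm gives $H(S_g)\ge C^{-1}(1+\Lambda)\hat H$.*
2. *On every graph with $n$ nodes, $H(S_g)\le C(1+\Lambda)\hat H$.*

### A. Lower Bound

*Proof of part 1.* We may assume $\Lambda\ge700$, since the ratio is always at least $1$. Let $\ell=\lceil\sqrt{n/(\kappa k)}\rceil$, so that $\ell\le2n/(k\Lambda)$.

Take $k$ cliques of $m$ nodes, each with one marked node. Divide them into $q$ groups of three, four, or five cliques, or into a single group if $k=2$. Each group has a center. The center is joined to each marked node of its group by a path of $\ell$ edges, called a *leg*, and to a common root by a path of $3\ell$ edges. Choose $m$ as large as possible, and attach the fewer than $k$ remaining nodes to the root as leaves. A *block* is a group together with its paths, excluding the root.

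At most $3k\ell$ nodes lie outside the cliques. It follows that
$$m\ge n/(2k),\qquad \ell\le4m/\Lambda,\qquad 1/\kappa\le\ell/\Lambda.$$
Two nodes of a clique are at resistance $2/m$. Placing the leaders at the marked nodes therefore gives
$$T_k\le n/\kappa+2k+3k\ell\cdot5\ell\le18k\ell^2.$$

Say that a node *serves* a clique if it lies in that clique, or on its leg at distance at least $\ell/2$ from the center. We claim that the first leader placed in a block serves no clique.

For $k=2$, note that $T(\{v\})=n/\kappa+\sum_wr_{\{v\}}(w)$. Each step from the center along a leg increases this sum, because fewer than half of the nodes lie ahead. A step from a marked node into its clique also increases it. This proves the claim.

For $k\ge3$, consider a leaderless block with $d$ cliques. We compare its center with a node $j$ that serves one of them. The center is at least as good for all nodes outside the block, since it gives the root a larger conductance to ground. With the center as leader, the nodes of the block contribute at most
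$$dm(\ell+2/m+1/\kappa)+8\ell(3\ell+1/\kappa)\le dm\ell+173\,m\ell/\Lambda.$$
Now let $j$ be the leader, and let $t\in[\ell/2,\ell]$ be the number of leg edges between $j$ and the center. The center has resistance at least $3\ell t/(3\ell+t)\ge3t/4$ to ground. The cliques thus contribute at least
$$m(\ell-t)+(d-1)m(\ell+3t/4)\ge dm\ell+m\ell/4.$$
This is strictly larger, which proves the claim.

Suppose that $q'$ blocks receive leaders. At least $q'$ of the $k$ leaders serve no clique, so at least $q'$ cliques are unserved. The cliques of the other $q-q'$ blocks are all unserved. Hence at least $q/2\ge k/10$ cliques are unserved, and each of their nodes has $R_{S_g}\ge\ell/2$. Therefore $T(S_g)\ge n\ell/40$, and $T(S_g)/T_k\ge\Lambda/1440$. ∎

### B. Upper Bound

We first bound how quickly the optimum can grow when the budget is reduced. Let $O$ be an optimal set of $k$ leaders.

**Lemma 1.** *For $1\le j\le k$, there is a nonempty set $P$ with $|P|\le\lceil j/2\rceil$ and*
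$$\max_vr_P(v)\le C(k/j)^4\big(1+\sqrt{T_k/k}\big).$$

*Proof.* Let $\ell=32\sqrt{T_k/k}$. Starting from one node, add nodes with $r_P>\ell$ to $P$, one at a time, until none remains. We show that $|P|\le4k$, and we may assume $|P|\ge2$.

Eliminate the nodes of $P$ from the Kron reduction in reverse order. Each has degree less than $1/\ell$ when it is eliminated, and its elimination lowers the sum of the degrees by at most twice that amount. Thus $\sum_ad^P_a\le2|P|/\ell$, and at least half of the nodes of $P$ have $d^P_a\le4/\ell$.

Each $o\in O$ has $p^P_a(o)>1/2$ for at most one $a$. So at least $|P|/2-k$ nodes $a$ satisfy both $d_a^P\le4/\ell$ and $p_a^P\le1/2$ on $O$. For these nodes, (F1) applied to $(2p_a^P-1)_+$ gives $r_O(a)\ge\ell/16$.

The nodes of $P$ are at graph distance greater than $\ell$ from each other. The balls of radius $\ell/32$ around the nodes just found are therefore disjoint. Each contains at least $\ell/32$ nodes, all with $r_O\ge\ell/32$. By (2), $T_k\ge(|P|/2-k)(\ell/32)^2$, which gives $|P|\le4k$.

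Next, let $P$ and $\ell$ be arbitrary with $|P|\ge2$ and $\max_vr_P(v)\le\ell$. We show how to halve $P$. Fix $a\in P$. Either $p_a^P$ takes a value in $[1/4,3/4]$, or it changes by more than $1/2$ across some edge. In the first case $d^P_a\ge3/(16\ell)$ by (F4), and in the second $d_a^P\ge1/4$.

Let $P'$ be the smaller side of a maximum cut of the Kron reduction onto $P$. Each $a\in P\setminus P'$ has conductance at least $d_a^P/2$ to $P'$, so $r_{P'}(a)\le12\ell+8$. By (F2) and (F3), $r_{P'}+1\le13(\ell+1)$ everywhere. At most $\log_2(16k/j)$ halvings give the required set. ∎

**Lemma 2.** *If $\kappa\le n/k$, then $T_j\le C(k/j)^5(1+\Lambda)T_k$ for $1\le j\le k$.*

*Proof.* Take $P$ from Lemma 1, and let $\ell=\max_vr_P(v)$. Let $X$ contain each node of $O$ independently with probability $q=j/(4k)$. With probability at least $1/2$, $|X|\le j/2$. Hence $T_j\le2\,\mathbf E[T(P\cup X)]$.

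Fix $v$, and let $c(A)=\min\{f^TQ_Af:f(v)=1\}$. Then $c(\emptyset)=0$, and otherwise $c(A)=1/R_A(v)$. As the gain at a node $i$ is raised from $0$ to $\kappa$, this minimum increases at rate $f(i)^2$, where $f$ is the minimizer. The value $f(i)$ is the probability that the walk from $i$ meets $v$ before ground, and it can only fall when gains are raised. So $c$ is submodular, with increments in $[0,\kappa]$.

Let $m_i$ be the increments of $c$ along a fixed ordering of $O$. By submodularity, $c(X)\ge\sum_{i\in X}m_i$. This sum has mean $qc(O)$ and variance at most $q\kappa c(O)$. By Chebyshev's inequality, $c(X)\ge qc(O)/2$ except with probability at most $4\kappa R_O(v)/q$. In the exceptional case, we use $R_P(v)\le\ell+1/\kappa$. This gives
$$\mathbf E[R_{P\cup X}(v)]\le 6R_O(v)/q+\ell\min\{1,\,4\kappa R_O(v)/q\}.$$
Summing over $v$, we obtain $T_j\le(12T_k+8\ell\min\{n,\kappa T_k\})/q$. Finally, since $\kappa\le\Lambda$,
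$$\big(1+\sqrt{T_k/k}\big)\min\{n,\kappa T_k\}\le\kappa T_k+\sqrt{T_k/k}\,\sqrt{n\kappa T_k}\le2\Lambda T_k.\qquad∎$$

*Proof of Theorem 1, part 2.* Let $S_t$ be the greedy set after $t\ge1$ steps. As in [5], (1) gives $T(S_{t+1})-T_j\le(1-1/j)(T(S_t)-T_j)$ for every $j$. Hence, if $t\ge8$ is a power of two with $2t\le k$,
$$T(S_{2t})\le T_{t/8}+e^{-8}\,T(S_t).$$
Let $a_t=(t/k)^5T(S_t)/((1+\Lambda)T_k)$. By Lemma 2, $a_{2t}\le C+a_t/2$. Also, $a_t\le C$ for $t\le8$, because $T(S_t)\le T_1$. So $a_t\le C$ for all powers of two up to $k$. The largest of these exceeds $k/2$, and the result follows. ∎

## IV. The Swap Algorithm

In this section, the gains are arbitrary.

**Theorem 2.** *Let $S$ be swap-optimal, and let $O$ be any set with $|O|=|S|=k$. Then*
$$H(S)\le\tfrac72H(O)+\tfrac72H(S\cup O).\tag{3}$$
*In particular, $H(S)\le7\hat H$.*

The proof assigns each node of $O$ a budget $2-g$, where $g\in[0,1]$ is the normalized benefit of adding it to $S$. A leader that the walk from this node reaches first with probability $h$ receives the share
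$$\Phi(h,g)=\begin{cases}(2-g)h,&g\ge\frac13,\\[2pt] \frac54(1+g)h+\frac34\min\{((1+g)h-2g)_+,\ 1-3g\},&g<\frac13.\end{cases}$$
If $h_s\ge0$ and $\sum_sh_s\le1$, then
$$\sum_s\Phi(h_s,g)\le2-g.\tag{4}$$
For $g<1/3$, this holds because the minima sum to at most $1-3g$. That is clear if at most one of them is positive, and otherwise their sum is at most $(1+g)-4g$.

### A. Weights for the Exchanges

The following lemma supplies the weights with which we will combine the conditions of swap-optimality.

**Lemma 3.** *Let $(\pi_o)$ be a probability vector, and let $h_o,g_o\in[0,1]$. Put $\bar\Phi=\sum_o\Phi(h_o,g_o)$ and $\chi=\sum_o\pi_o(1-h_o)$. There exist $K\le7/2$, $b_o\ge0$, and real $\Gamma_o$ with the following properties, where $J=K-\sum_ob_o(1-g_o)$.*

*(a) $\sum_ob_o\le K$ and $K-\sum_o\pi_ob_o\le5/2$.*

*(b) $J\ge2-\bar\Phi$ and $J\chi-\sum_o\Gamma_oh_og_o\ge2-\bar\Phi$.*

*(c) Given any $z_o\ge0$, put $x_o=\pi_oz_o$, $u=\sum_ox_o$, $Y_o=\Gamma_oz_o+2b_ou$, and $F=Ku^2-\sum_ox_oY_o$. Then, for every $i$,*
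$$Y_i\ge0,\qquad F\le\sum_ox_oz_o,\qquad F\le\sum_{o\ne i}x_oz_o+(u-x_i)Y_i.$$

*Proof.* We omit the index $o$ where possible. Define
$$\varepsilon=1-\pi,\quad\delta=\min\{\tfrac74\pi,\tfrac32\},\quad\alpha=\pi\delta,\quad K=2+\sum_o\alpha_o\le\tfrac72,$$
$$b^*=2\pi+\tfrac12\big(K-2-\tfrac74(1-2\pi)_+^2\big)_+.$$
We will use the elementary bounds
$$\alpha\ge\tfrac32\pi^2,\qquad\alpha\ge\tfrac14(9\pi-3),\qquad K\le2+\alpha+\tfrac74\varepsilon^2.\tag{5}$$
Call $o$ *exceptional* if $g<1/3$ and $(1+g)h<1-g$. In that case, set
$$b=\alpha,\qquad\Gamma=5-6\pi+\pi\alpha.$$
Otherwise, let $y=\min\{1-g,2/3\}$ and set
$$b=\min\{b^*,\alpha/y\},\qquad\Gamma=\frac{2\varepsilon}{1-y}-1,$$
with $b=b^*$ if $y=0$. In all cases, $\alpha\le b\le b^*$ and $\Gamma\ge1-2\pi$.

*Step 1: property (a).* We have $K-\sum\pi b\le2+\sum\alpha\varepsilon\le2+7/16$.

For the other inequality, we show $\sum b^*\le K$. Order the indices so that $\pi_1\ge\pi_2\ge\cdots$, and let $\Pi=\sum\pi_o^2$, so that $K-2\le\frac74\Pi$. If there is a fourth index, then $\Pi\le(1-3\pi_4)^2+3\pi_4^2\le(1-2\pi_4)^2$. So $b_o^*=2\pi_o$ for $o\ge4$.

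The claim is clear if at most two indices have $b^*>2\pi$. If three do, it suffices to show $\sum_{o\le3}(1-2\pi_o)_+^2\ge\Pi$. When $\pi_1\le1/2$, put $\sigma=\pi_1+\pi_2+\pi_3$. The difference of the two sides is then at least $3-4\sigma+\sigma^2-(1-\sigma)^2\ge0$. When $\pi_1>1/2$, the terms $o=2,3$ sum to at least $2\pi_1^2\ge\pi_1\ge\Pi$.

*Step 2: property (b).* Let $\beta=\alpha-b(1-g)$, so that $J=2+\sum\beta$. It suffices to show, for each index, that
$$\beta+\Phi\ge0,\qquad\beta\chi+\Phi\ge(\Gamma g+2\pi)h.\tag{6}$$
Note that $\pi(1-h)\le\chi\le1-\pi h$.

If $g\ge1/3$, then $\beta\ge0$ and $\Gamma g+2\pi=2-g$, so (6) holds.

If $g<1/3$ and $o$ is not exceptional, then $\beta\ge-\frac34\pi(1-3g)$ and
$$\Phi=5gh+(1-3g)\big(\tfrac54h+\tfrac34\big),\qquad\Gamma g+2\pi=5g+2\pi(1-3g).$$
Then (6) follows from $2\pi h+\frac34\pi(1-\pi h)\le\frac54h+\frac34$, whose left side increases with $\pi$.

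If $o$ is exceptional, then $\beta=\alpha g$ and $\Phi\ge\frac54(1+g)h+\frac12\pi\alpha((1+g)h-2g)$. Hence
$$\beta\chi+\Phi-(\Gamma g+2\pi)h\ge h(1-3g)\big(\tfrac54+\tfrac12\pi\alpha-2\pi\big).$$
By (5), the last factor is at least $\varepsilon(10-9\pi)/8\ge0$.

*Step 3.* We show that
$$(2-b)_+^2\le(\Gamma+1)(2-\delta).\tag{7}$$
Note that $2-\delta\ge2\varepsilon$ and $\Gamma+1\ge2\varepsilon$. This settles the case $b\ge2\pi$.

If $o$ is exceptional, then $2-\alpha=2\varepsilon+\pi(2-\delta)\le(1+\pi)(2-\delta)$. By (5),
$$\Gamma+1-(1+\pi)(2-\alpha)\ge\tfrac14(18\pi^2-29\pi+13)>0,$$
and (7) follows.

The remaining case is $b=\alpha/y<2\pi$. If $\pi\le5/9$, then
$$\sqrt{1-y}\,\Big(1-\frac b2\Big)\le\Big(1-\frac y2\Big)\Big(1-\frac{3\pi^2}{4y}\Big)\le1-\sqrt{\tfrac32}\,\pi+\tfrac38\pi^2\le\varepsilon,$$
which gives (7). If $\pi>5/9$, then $2-b\le2-\frac94\pi^2\le3\varepsilon$, so the left side of (7) is at most $4\varepsilon$. The right side is at least $4\varepsilon$, because $\delta<2y$.

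*Step 4.* Let $\psi(D)=D-\varepsilon D_+^2/8$. We show that
$$\Gamma<4\pi\quad\Longrightarrow\quad K-2b\le\psi(D),\ \text{ where }D=\Gamma/\pi.\tag{8}$$
The hypothesis forces $\pi>1/6$. The function $\psi$ is increasing for $D\le4$, and $\psi(D)\ge(1-\varepsilon/2)D$ on $[0,4]$.

If $o$ is exceptional, then $\varepsilon<1/2$, and (5) gives $D\ge\frac12+\frac{11}4\varepsilon+5\varepsilon^2$. Therefore
$$\psi(D)\ge\tfrac12+\tfrac94\varepsilon+\tfrac74\varepsilon^2\ge K-2\alpha.$$

If $b=b^*$, then $K-2b\le2(1-2\pi)+\frac74(1-2\pi)_+^2$ and $D\ge D_0=(1-2\pi)/\pi$. For $\pi\ge1/2$, we have $\psi(D_0)=D_0\ge2(1-2\pi)$. For $1/6<\pi<1/2$,
$$\psi(D_0)=2(1-2\pi)+(1-2\pi)^2\,\frac{9\pi-1}{8\pi^2},$$
and the fraction is at least $7/4$, since $(2\pi-1)(7\pi-1)\le0$.

Finally, let $b=\alpha/y$ and $t=y/(1-y)\in(0,2]$, so that $D=(1-2\pi+2\varepsilon t)/\pi$. By (5), it suffices to show
$$\psi(D)+2\alpha/t\ge2-\alpha+\tfrac74\varepsilon^2.\tag{9}$$

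- Suppose $\pi>6/7$. Then $D<0$ for all $t\le2$, and the left side of (9) decreases with $t$. At $t=2$, (9) reads $5\varepsilon/\pi-3\varepsilon\ge\frac74\varepsilon^2$, which holds.
- Suppose $\pi\le6/7$ and $D<0$, so that $\pi>1/2$. By the AM–GM inequality in $t$, (9) follows from
$$\big(1/\pi+\tfrac72\pi\big)+\sqrt{28\pi\varepsilon}\ge5.75.$$
The two terms are at least $3.74$ and $2.29$ on $[\frac12,\frac34]$, and at least $3.95$ and $1.85$ on $[\frac34,\frac67]$.
- Suppose $\pi\le6/7$ and $D\ge0$. Using $\psi(D)\ge(1+\pi)D/2$ and the AM–GM inequality, (9) follows from
$$\big(1/(2\pi)+\tfrac52\pi\big)+\sqrt{14\pi(1-\pi^2)}\ge4.25.$$
The square root is concave. On $[\frac16,\frac13]$ it is at least $1+3\pi$, so the sum is at least $1+\sqrt{11}$. The two terms are at least $2.23$ and $2.03$ on $[\frac13,\frac34]$, and at least $2.54$ and $1.78$ on $[\frac34,\frac67]$.

*Step 5: property (c).* If $\Gamma_i<0$, then (8) gives $Y_i\ge(D_i+2b_i)u\ge Ku$. So $Y_i\ge0$ in all cases. The other two claims are then trivial for $u=0$, and we scale to $u=1$.

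Let $q_o(z)=(\Gamma_o+1)z^2+2b_oz$. By (7), $q_o(z)\ge4z-2+\delta_o$ for $z\ge0$. Hence $\sum_o\pi_oq_o(z_o)\ge K$, which is the second claim.

The third claim is equivalent to
$$Y_i+\sum_{o\ne i}\pi_oq_o(z_o)\ge K.$$
If $\Gamma_i\ge4\pi_i$, then $Y_i\ge4x_i$, and the left side is at least $K+2\pi_i-\alpha_i\ge K$.

Otherwise, let $\tau=(D_i)_+/4<1$. We have $q_o(z)\ge4\tau z-2\tau^2$. This is clear for $\tau=0$, and otherwise it follows from $q_o(z)\ge\tau^2q_o(z/\tau)$. By (8), the left side is then at least
$$2b_i+D_ix_i+4\tau(1-x_i)-2\varepsilon_i\tau^2\ge2b_i+\psi(D_i)\ge K.\qquad∎$$

### B. Performance Bound

*Proof of Theorem 2.* We may assume $k\ge2$ and $S\ne O$. We work in the network with pendant terminals, and we identify leaders with their terminals. Inner products and norms sum over $v\in V$ only. The index $s$ ranges over $S\setminus O$, and the indices $o$ and $i$ range over $O\setminus S$. Write
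$$z_o=\mathcal G_S(\cdot,o),\quad P_o=z_o/z_o(o),\quad h^s=p_s^S,\quad p_a=p_a^{S\cup O},\quad r=r_{S\cup O},\quad T_0=T(S\cup O).$$
By (F3), $T(S)-T(S+o)=\langle z_o,P_o\rangle$. Let $\lambda>0$ be the largest of these values, and let $g_o=\langle z_o,P_o\rangle/\lambda$. Define
$$w_s=T\big((S\cup O)-s\big)-T_0,\qquad Z_s=6\langle h^s,r\rangle+\sum_oh^s(o)\,\langle z_o,P_o-p_o\rangle.$$
Every term of $Z_s$ is nonnegative, since $P_o\ge p_o$. We will prove that, for each $s$,
$$2\lambda\le\tfrac72w_s+Z_s+\lambda\sum_o\Phi(h^s(o),g_o).\tag{10}$$

This implies the theorem. Indeed, (1) gives $\sum_sw_s\le T(O)-T_0$, and (F3) gives $\sum_o\langle z_o,p_o\rangle=T(S)-T_0$. Since $\sum_sh^s\le1$,
$$\sum_sZ_s\le7T_0-T(S)+\lambda\sum_og_o.$$
We sum (10) over $s$ and apply (4). The terms in $\lambda$ cancel, because $|S\setminus O|=|O\setminus S|$. What remains is $T(S)\le\frac72(T(O)-T_0)+7T_0$, which is (3).

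To prove (10), fix $s$ and write $h=h^s$, $h_o=h(o)$, $p=p_s$, and $\nu_o=h_oP_o$. Applying (F3) twice, first to remove $s$ and then to add $o$, gives
$$T(S-s+o)-T(S)=\frac{\|h\|^2-2\langle h,\nu_o\rangle-d_s^S\lambda g_o}{d_s^S+h_o^2/z_o(o)}.$$
By swap-optimality,
$$\|h\|^2-2\langle h,\nu_o\rangle\ge d_s^S\lambda g_o,\qquad\|h\|^2\ge d_s^S\lambda,\tag{11}$$
where the second inequality follows from the first by taking $g_o=1$.

Let $\pi_o=\omega_{so}^{S\cup O}$. If all $\pi_o$ vanish, then $h=p$. In that case $w_s=\|h\|^2/d_s^S\ge\lambda$, and (10) holds. Otherwise, we rescale all conductances so that $\sum_o\pi_o=1$, which does not affect the validity of (10). Write $d_s^{S\cup O}=1+\eta$, where $\eta\ge0$. With $\chi$ as in Lemma 3,
$$\|p\|^2=(1+\eta)w_s,\qquad d^S_s=\chi+\eta,\qquad h=p+\sum_o\pi_oz_o.$$
The last identity holds because $h-p$ vanishes on $S$, has Laplacian $\pi_o$ at $o$, and is harmonic elsewhere.

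Take the weights from Lemma 3. We evaluate all functions at a fixed $v\in V$ and use the notation of part (c), so that $h=p+u$. Put
$$\gamma=r_S(v),\qquad\theta=r/\gamma,\qquad\phi_o=p_oz_o/\gamma.$$
By (F2) and (F3), $z_o\le\gamma$ and $\theta+\sum_o\phi_o=1$. We need three estimates.

First, (F2) gives $h_o=\sum_i\pi_iz_i(o)\ge\pi_oz_o(o)+z_o(u-x_o)/\gamma$. Multiplying by $P_o\ge p_o$,
$$\nu_o\ge x_o+\phi_o(u-x_o).\tag{12}$$
Second, (F3) and (F2) give $P_o-p_o=\sum_{i\ne o}p_iz_o(i)/z_o(o)\ge P_o\sum_{i\ne o}\phi_i$. Since $\nu_o\ge x_o$,
$$\sum_oh_oz_o(P_o-p_o)\ge\sum_i\phi_i\sum_{o\ne i}x_oz_o.\tag{13}$$
Third, (F4) gives $u\ge p\sum_op_oz_o/r=p(\gamma-r)/r$, that is, $p\gamma\le hr$. By Lemma 3(a),
$$2p\Big(Ku-\sum_ob_o\nu_o\Big)\le2p\sum_o(K-b_o)\pi_oz_o\le5p\gamma\le5hr.\tag{14}$$

By (12) and Lemma 3(c),
$$Ku^2-\sum_o\nu_oY_o\le\theta F+\sum_i\phi_i\big(F-(u-x_i)Y_i\big)\le hr+\sum_i\phi_i\sum_{o\ne i}x_oz_o,$$
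where we used $\theta F\le\theta\gamma u\le hr$. We add $Kp^2\le\frac72p^2$ and (14), and apply (13), to obtain
$$Kh^2-2h\sum_ob_o\nu_o-\sum_o\Gamma_oz_o\nu_o\le\tfrac72p^2+6hr+\sum_oh_oz_o(P_o-p_o).$$

Now sum over $v$, noting that $\langle z_o,\nu_o\rangle=\lambda h_og_o$. We bound the first two terms from below by combining the inequalities (11) with the nonnegative weights $b_o$ and $K-\sum_ob_o$. This yields
$$\lambda\Big(J(\chi+\eta)-\sum_o\Gamma_oh_og_o\Big)\le\tfrac72(1+\eta)w_s+Z_s.$$
By Lemma 3(b), the left side is at least $\lambda(1+\eta)(2-\bar\Phi)$. Dividing by $1+\eta$ and using $Z_s\ge0$ gives (10). ∎

## V. An Example for the Swap Algorithm

**Theorem 3.** *Fix a common gain $\kappa>0$ and $\epsilon>0$. There is an unweighted tree with a swap-optimal set $S$ and a set $O$, each of three nodes, such that*
$$H(S)\ge\big(\tfrac72-\epsilon\big)H(O)\qquad\text{and}\qquad H(S\cup O)\le\epsilon H(O).$$

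*Proof.* We first work on the interval $[-1,M+1]$, with $M$ a large integer. For small $\xi>0$, we place two groups of weighted points as follows.

| Point | $-1$ | $0$ | $1$ | $M-1$ | $M$ | $M+1$ |
|---|---|---|---|---|---|---|
| Weight | $1$ | $2-2\xi$ | $1$ | $3-2\xi$ | $\xi$ | $3-2\xi$ |

A point $x$ between consecutive leaders $a<b$ has resistance $(x-a)(b-x)/(b-a)$. A point with leaders on only one side has resistance equal to its distance from the nearest one. Let $W$ be the weighted sum of the six resistances. It is continuous in the leader positions. For $y^0=(-1,1,M)$ and $y^*=(0,M-1,M+1)$,
$$W(y^0)=7-5\xi-O(1/M),\qquad 1\le W(y^*)\le2+\xi/2.$$

We claim that, for small $\rho>0$ and then large $M$, we have $W(y)>W(y^0)$ in both of the following cases:

(i) $0<\|y-y^0\|_\infty\le\rho$;

(ii) $y$ differs from $y^0$ in exactly one coordinate, by at least $\rho$.

Suppose first that two leaders stay in $[-1,1]$ and one stays in $[M-1,M+1]$. Cutting the segment between the groups changes $W$ by a function with Lipschitz constant $O(1/M)$, so we may treat the groups separately.

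With its leader at $M+t$, the right group costs $2(3-2\xi)+\xi|t|$. In the left group, a displacement of size $t\le\rho$ gives the vacated point resistance $(1-O(\rho))t$, and it lowers the resistance at $0$ by at most $(\frac14+O(\rho))t$. This proves (i).

For a single move within the left group, we may assume by symmetry that the leaders are at $-1$ and $a$. The cost is at least $1$ for $a\le0$. For $0\le a\le1$, it is
$$1-a+(2-2\xi)\frac a{1+a}\ge(1-\xi)+\xi(1-a),$$
by concavity. This proves (ii) for moves within a group.

We now consider the remaining moves.

- Moving the third leader into $[1,M-1)$ leaves the left cost unchanged and raises the right cost by at least $\xi$. Moving it further left costs order $M$.
- Moving a left leader into $(1,M/2]$ raises the left cost by at least $\rho/2$, and it lowers the right cost by only $O(1/M)$.
- Moving a left leader beyond $M/2$ raises the left cost by $3-\xi-O(1/M)$. It lowers the right cost by at most $3-2\xi$, since it helps on only one side of the leader at $M$.

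This proves the claim.

To build the tree, take a path whose nodes are the multiples of $1/N$ in the interval. Attach $\lfloor\mu N^2\rfloor$ leaves to each point of weight $\mu$, and give each leaf the position of its neighbor. The path has $O(N)$ nodes, each with resistance $O(N)$. By (2), uniformly over nonempty leader sets $A$,
$$T(A)=N^3\,W(\text{positions of }A)+O(N^2),\tag{15}$$
where the constant depends on $\kappa$ and $M$.

Let $S$ minimize $T$ among the triples whose positions are within $\rho$ of $y^0$. By (i) and (15), these positions tend to $y^0$ as $N\to\infty$. An exchange that stays in this class cannot decrease $T$. By (ii), (15), and compactness, any other exchange increases $T$ once $N$ is large. So $S$ is swap-optimal.

Let $O$ consist of the path nodes at $y^*$. Then $T(S)/T(O)\to W(y^0)/W(y^*)$. Also, $T(S\cup O)=o(N^3)$, because $y^0$ and $y^*$ together occupy all six points. Taking $\xi$ small and $M$ large completes the proof. ∎

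Theorem 3 shows that the coefficient of $H(O)$ in (3) cannot be lowered, however large a constant multiplies $H(S\cup O)$. Since $\hat H\le H(O)$, it also shows that the worst-case ratio of the swap algorithm is at least $7/2$. The example uses the freedom to choose the initial set, as in [4]. It gives no lower bound for the version in [2] that starts from the greedy set, although Theorem 2 applies to that version as well.

## VI. Conclusion

We have examined how far the known bounds for noise-corrupted leader selection can be strengthened to bounds on the ratio $H/\hat H$. For unweighted graphs with $k\ge2$ and a common gain $\kappa\le n/k$, the worst-case ratio of the greedy algorithm is $\Theta(1+\sqrt{\kappa n/k})$. For arbitrary gains, that of the swap algorithm lies in $[7/2,7]$, and $7/2$ is the best coefficient of $H(O)$ in (3). We have not determined the swap ratio exactly. We conjecture that the term $H(S\cup O)$ can be dropped from (3), which would make it $7/2$.
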